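# Reverse Sequential PAV Has Proportionality Degree Zero: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Papasotiropoulos recently proved that Reverse Sequential Proportional Approval Voting (RevSeqPAV) has proportionality degree zero: for every $\ell$, some election contains an $\ell$-cohesive group that approves no winner. We give a shorter proof, which compares marginal losses only once and never determines the winning committee. We first run the rule on a symmetric election, and then give some of the unrepresented voters $\ell$ common candidates, which the rule deletes immediately. The argument applies to every reverse sequential Thiele rule with positive, nonincreasing weights. The committee size in our elections is at least exponential in $\ell$, whereas in the original proof it is quadratic.

## 1 Introduction

In 1895, Thiele [10] proposed to evaluate a committee by giving it $1+\frac12+\dots+\frac1j$ points for each voter who approves $j$ of its members. Maximizing this score is now called *Proportional Approval Voting* (PAV). He also described an elimination procedure, *Reverse Sequential PAV* (RevSeqPAV), which repeatedly discards the candidate whose loss lowers the score least. The platform LiquidFeedback uses this procedure to order proposals [3].

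PAV treats large groups with common preferences well [2], and the *proportionality degree* [8] measures how well. The elimination procedure is less reliable. Aziz [1] showed that it violates Justified Representation. Janson [4, Sec. 7.5] studied the share of the electorate that secures representation under it. Lackner and Skowron [6] asked for its proportionality degree, and Papasotiropoulos [7, Theorem 5] showed that the answer is zero at every level.

The proof in [7], which is the simplest one we know of, prescribes the whole run of the rule. It uses three kinds of candidates: the common candidates of the group, blocks of decoys, and the intended winners. Three kinds of voters, in calibrated numbers, make the common candidates fall first and the decoys second. Verifying this takes two phases and a comparison of marginal losses for each pair of kinds. As we recall it, Janson's lower-bound example has a similar design, with one common candidate.

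### 1.1 Contributions

We reprove the theorem for every $\ell$ by *choosing the group after the winners are known*. Suppose that there is one voter for each $t$-element set of candidates. Then any committee consisting of half the candidates leaves many voters unrepresented, so it does not matter which committee the rule picks. We give $\ell$ new common candidates to a group of these voters that is just smaller than the support of an old candidate. The new candidates have the fewest supporters, and those supporters have the longest ballots. They are therefore deleted first, and the outcome stays the same.

This removes the decoy blocks, the voters who protect them, the designated winners, and the second phase. The proof uses no earlier result. Since it needs only that the weights $1,\frac12,\frac13,\dots$ are positive and nonincreasing, it covers all reverse sequential Thiele rules with such weights. We also recover the consequence for rankings drawn in [7]. For completeness, Section 4 gives a lighter version of that paper's example on approximating the PAV score.

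Two ingredients are not ours. That long ballots make common candidates cheap to delete is also the mechanism in [7]. The family of all $t$-element sets is a folklore example of a set system that is hard to cover, and Kehne [5] uses a related count of uncovered ballots in a lower bound for sampled approvals.

## 2 Preliminaries

An *election* consists of $n$ voters, a set $C$ of candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a committee size $1\le k<|C|$. The *PAV score* of $S\subseteq C$ is $\sum_i\sum_{j=1}^{|A_i\cap S|}1/j$. Deleting $c\in S$ lowers it by the *marginal loss*
$$\Delta_S(c)=\sum_{i:\,c\in A_i}\frac1{|A_i\cap S|}.$$

**Definition 1.** RevSeqPAV starts with $S=C$. While $|S|>k$, it deletes from $S$ a candidate minimizing $\Delta_S$. It then returns $S$.

As in [7], ties are broken by a fixed priority order on the candidates. This order may be arbitrary.

**Definition 2.** A group $V$ of voters is *$\ell$-cohesive* if $|V|\ge \ell n/k$ and at least $\ell$ candidates are approved by all its members. The *proportionality degree* of a rule at level $\ell$ is the largest $d$ such that, in every election, the members of every $\ell$-cohesive group approve at least $d$ winners on average.

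## 3 Proportionality Guarantees of RevSeqPAV

**Theorem 1.** *For every integer $\ell\ge1$ and every sufficiently large $k$, there is an election with committee size $k$ and an $\ell$-cohesive group none of whose members approves a winner of RevSeqPAV. Hence the proportionality degree of RevSeqPAV is exactly $0$ at every level $\ell$.*

*Proof.* Let $t=2\ell+1$. Take a set $X$ of $2k$ candidates and, for each $t$-element subset of $X$, one voter who approves that subset. There are $n=\binom{2k}{t}\ge2k$ voters, and each candidate is approved by
$$D=\binom{2k-1}{t-1}=\frac{tn}{2k}\ \ge\ \frac{\ell n}{k}+1$$
of them. Let $W$ be the committee that RevSeqPAV returns in this election.

Whatever $W$ is, exactly $\binom kt$ voters approve none of its members. For large $k$ we have $\binom kt\ge D$, because these are polynomials in $k$ of degrees $t$ and $t-1$. Choose a group $V$ of $D-1$ such voters, and add $\ell$ new candidates approved by exactly the members of $V$. In the resulting election, $V$ is $\ell$-cohesive.

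Run the rule on this election, with the same priority order on $X$. Suppose that the current set $S$ consists of $X$ and $q\ge1$ new candidates. Each voter in $V$ approves $t+q$ members of $S$, and no voter approves more. So for every new $c\in S$ and every $x\in X$,
$$\Delta_S(c)=\frac{D-1}{t+q}<\frac{D}{t+q}\le\Delta_S(x).\tag{1}$$
The rule therefore begins by deleting all the new candidates. What remains is the original election, so the outcome is again $W$, and no voter in $V$ approves a winner. ∎

**Example 1.** For $\ell=1$ we can take $k=14$. The $3276$ voters correspond to the triples from $28$ candidates, and $D=351$. Every committee leaves $\binom{14}{3}=364$ voters unrepresented. We choose $350$ of them, while a $1$-cohesive group needs only $n/k=234$.

**Remark (ties).** The election in [7] has the same outcome however ties are broken, and ours can be given this property too. Number the candidates so that ties are resolved by deleting the lowest number. Replace each voter by $M$ copies, and add $j$ voters approving only candidate $j$, for each $j$. The marginal losses become $M\Delta_S(j)+j$. For large $M$, the rule makes the same deletions and meets no tie. The copies of $V$ are still $\ell$-cohesive for large $M$: we have $|V|>\ell n/k$ because $n>2k$, and the number of added voters does not depend on $M$.

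The harmonic weights played almost no role above. Given weights $w_1,w_2,\dots$, the *reverse sequential Thiele rule* is obtained from Definition 1 by using the marginal losses $\sum_{i:\,c\in A_i}w_{|A_i\cap S|}$.

**Corollary 2.** *Theorem 1 holds for every reverse sequential Thiele rule with $w_1\ge w_2\ge\dots>0$.*

*Proof.* Replace (1) by $\Delta_S(c)=(D-1)w_{t+q}<Dw_{t+q}\le\Delta_S(x)$. ∎

Running RevSeqPAV until no candidate is left and reversing the order of deletion gives a ranking, whose first $k$ entries form the committee of size $k$. Following Skowron et al. [9], the *justifiable demand* of a group $V$ on these entries is $\min\{\lfloor |V|k/n\rfloor,\ |\bigcap_{i\in V}A_i|\}$. The *quality* of the ranking is the least ratio of a group's average number of approved candidates among the first $k$ to its demand, over all $k$ and all groups with positive demand.

**Corollary 3** ([7, Corollary 6]). *RevSeqPAV can return a ranking of quality $0$.*

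*Proof.* The group in Theorem 1 has demand at least $\ell$ on the first $k$ entries and approves none of them. ∎

## 4 Approximation Guarantees of RevSeqPAV

The other zero guarantee in [7] concerns the PAV score. Here we claim no new idea: the election below is the one from that paper, with every multiplicity reduced to one.

**Theorem 4** ([7, Theorem 7]). *Already for $k=1$, the PAV score of the outcome of RevSeqPAV can be an arbitrarily small fraction of the maximum.*

*Proof.* Take a candidate $a$ and $d$ disjoint blocks of $d$ further candidates each. For each block, one voter approves the block together with $a$. For each $x\ne a$, one voter approves only $x$. Then $\Delta_C(a)=d/(d+1)<1\le\Delta_C(x)$ for all $x\neq a$, so $a$ is deleted first. The winner thus has score $2$, while $a$ has score $d$, which can be arbitrarily large. ∎

## 5 Conclusions

The proportionality degree of RevSeqPAV can be determined without knowing which committee the rule selects. It suffices that some election with equally long ballots gives every candidate at least $\ell n/k+1$ supporters, while every committee leaves that many voters unrepresented.

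The price of this shortcut is the size of the election. Our committees miss at most a $2^{-t}$ fraction of the voters, so we need $k\ge\ell\,2^{2\ell+1}$, whereas the construction in [7] has $k=4\ell(4\ell+1)$. It would be interesting to determine, for each $\ell$, the smallest committee size at which RevSeqPAV can leave an $\ell$-cohesive group with no approved winner.
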